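# A Short Stability Proof for MRAC with Memory for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the stability theorem of Patel, Basu Roy and Bhasin for switched model reference adaptive control (MRAC) with memory. The setting is theirs: the active subsystem is known, the input matrices are known and have full column rank, and all subsystems can be matched to one Hurwitz reference model. Two misprints in their update law are corrected. The proof writes every filter state, running or stored, as one integral with a nonnegative weight, so that active and inactive subsystems obey the same error equation. A single Lyapunov identity then gives uniform global stability under arbitrary piecewise constant switching. It also gives delayed exponential stability under either the original gain condition or uniform intermittent initial excitation (IIE).

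## I. INTRODUCTION

A switched system moves among several dynamical models, and a Lyapunov function common to all of them certifies stability for every switching signal [1]. When the models are uncertain, their parameters must also be learned, although each model produces data only while it is active.

Several methods use past data for such learning. In [2], filtered products of the regressor drive an adaptive observer, and in [3], prediction errors are combined with tracking errors. Concurrent learning [4] uses recorded samples and is applied to switched systems in [5]. In [6], two filter layers and a frozen copy of their output give exponential convergence under initial excitation. For a single model with exact stored regression data, stability follows from the classical Lyapunov cancellation [7] with one additional semidefinite term; see [8, Theorems 1–2] and [9, Proposition 2]. In [9], retained data are also described by a nonnegative measure on past times.

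In [10], Patel, Basu Roy and Bhasin introduce filters whose states are stored and recalled at switching instants. In [11, Theorem 1], they establish stability of the resulting MRAC scheme. That proof solves the filters on each switching interval, estimates active and inactive subsystems separately, and imports excitation lemmas from [10]. It is the only proof of the theorem known to me. The thesis [12] reports results of the same kind, but I have seen only its abstract.

The present note keeps the classical Lyapunov function and simplifies the treatment of switching. The starting point is the indicator-gated equation [10, (21)], used there for one matrix in the excitation lemmas. Applied to all six filters, it merges the two branches of the update law. The contributions are:

- A proof of [11, Theorem 1], with the misprints corrected as in Remark 1, from one variation-of-constants formula and one derivative. It needs no interval-by-interval solution, no active/inactive case distinction and none of the lemmas of [10], [11].
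- An explicit positive decay rate under either the gain condition or uniform IIE. The rate displayed in the proof in [11] is zero when the state dimension exceeds one (Remark 3).

***Notations***: $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $vec$ stacks columns. For symmetric matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues. A superscript $i$ is a subsystem index.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System Description

For $t\ge t_0$, the plant and the reference model are

$$\dot x=A_\sigma x+B_\sigma u,\qquad \dot x_m=A_mx_m+B_mr, \tag{1}$$

with $x,x_m\in\mathbf R^n$ and $u,r\in\mathbf R^m$. The $A_i$ are unknown, the $B_i$ are known, and $r$ is bounded and piecewise continuous. The matrix $A_m$ is Hurwitz. Fix symmetric $P,Q_m>0$ with $A_m^TP+PA_m=-Q_m$.

The switching signal $\sigma(t)\in\mathbf S=\{1,\dots,M\}$ is available at time $t$. It is right-continuous and piecewise constant, with finitely many switches in each bounded interval. No dwell time is imposed. Let $\mathfrak I_i(t)=1$ if $\sigma(t)=i$, and $\mathfrak I_i(t)=0$ otherwise.

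***Assumption 1***: Each $B_i$ has full column rank. Write $B_i^+=(B_i^TB_i)^{-1}B_i^T$.

### B. Adaptive Control Law

***Assumption 2***: For each $i$, there are constant matrices $K_{xi},K_{ri}$ with $A_i+B_iK_{xi}^T=A_m$ and $B_iK_{ri}^T=B_m$.

Put $\phi_i=vec(K_{xi})$ and $Z=I_m\otimes x^T$, so that $Z\phi_i=K_{xi}^Tx$. Given estimates $\hat\phi_i$, the control is

$$u=u_e+K_{r\sigma}^Tr,\qquad u_e=Z\hat\phi_\sigma. \tag{2}$$

With $e=x-x_m$ and $\tilde\phi_i=\hat\phi_i-\phi_i$, substitution in (1) gives

$$\dot e=A_me+B_\sigma(u_e-Z\phi_\sigma)=A_me+B_\sigma Z\tilde\phi_\sigma. \tag{3}$$

### C. Control Objective

The overall error $\xi=[e^T,\tilde\phi_1^T,\dots,\tilde\phi_M^T]^T$ should remain bounded by a fixed multiple of its initial norm. It should decay exponentially once every subsystem has been excited.

### D. Preliminary Definitions

***Definition***: A *filter with memory*, written $w=\mathcal F_k[v]$, has gain $k>0$, input $v$, state $w$ and one memory slot per subsystem. The state and the slots start at zero. Between switches, $\dot w=-kw+v$. At a switch, $w$ is saved in the slot of the outgoing subsystem and then loaded from the slot of the incoming one.

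The value belonging to subsystem $i$ is

$$w^i(t)=\begin{cases}w(t),&\sigma(t)=i,\\ \text{the content of slot } i,&\sigma(t)\ne i.\end{cases} \tag{4}$$

### E. First and Second Layer Filters

The filters of [11, (13)–(14), (18)–(19)] are

$$e_{df}=\mathcal F_{k_f}[\dot e],\quad e_f=\mathcal F_{k_f}[e],\quad u_{ef}=\mathcal F_{k_f}[u_e],\quad Z_f=\mathcal F_{k_f}[Z], \tag{5}$$

$$Q=\mathcal F_{k_s}[Z_f^TZ_f],\qquad G=\mathcal F_{k_s}[Z_f^Ty^\sigma], \tag{6}$$

where

$$y^i=u_{ef}^i-B_i^+\big(e_{df}^i-A_me_f^i\big). \tag{7}$$

Thus $y^i$ is the signal $u_{ei}$ of [11] while subsystem $i$ is active, and its stored value otherwise. No measurement of $\dot e$ is required, since $z=e_{df}-e$ obeys $\dot z=-k_f(z+e)$ between switches.

### F. Parameter Estimation Design

At time $t_0+T_i$, the estimator records

$$\bar Q_i=Q^i(t_0+T_i),\qquad \bar G_i=G^i(t_0+T_i).$$

Let $s_i(t)=0$ before that time and $s_i(t)=1$ from then on. If no record is ever made, set $T_i=\infty$, $\bar Q_i=0$ and $\bar G_i=0$. Put $T_f=\max_iT_i$.

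For symmetric $\Gamma_i>0$ and scalars $k_{li},k_{lli},k_{swi}>0$, the update law is

$$\begin{aligned}\dot{\hat\phi}_i=\Gamma_i\Big[&-\mathfrak I_iZ^TB_i^TPe+k_{li}(Z_f^i)^T\big(y^i-Z_f^i\hat\phi_i\big)\\&+k_{lli}\big(G^i-Q^i\hat\phi_i\big)+s_ik_{swi}\big(\bar G_i-\bar Q_i\hat\phi_i\big)\Big].\end{aligned} \tag{8}$$

By (4), this one equation contains both branches of [11, (22)]. For $\sigma=i$, its terms are the $C_e$, $C_{li}$, $C_{lli}$ and $s_iC_{swi}$ of that paper. For $\sigma\ne i$, they are $0$, $\bar C_{li}$, $\bar C_{lli}$ and $s_iC_{swi}$.

***Remark 1***: Equation (8) corrects two misprints. Both corrections are already implicit in the Lyapunov derivative [11, (34)].

1. In [11, (23a)], $C_e$ has a plus sign. With that sign the theorem is false; see Section IV.
2. In [11, (23e)], the stored value of $e_{df}$ appears in place of the stored value of $u_{ei}$. As printed, that formula subtracts a vector in $\mathbf R^m$ from one in $\mathbf R^n$.

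***Assumption 3*** (uniform IIE): For each $i$, there are $T_i<\infty$ and $\mu_i>0$, independent of the initial conditions, such that the record is made at $t_0+T_i$ and

$$\int_{t_0}^{t_0+T_i}\mathfrak I_i\,Z_f^TZ_f\,d\tau\ge\mu_iI_{mn}. \tag{9}$$

The following formula is the only fact about the memory that the proof needs.

***Lemma 1***: *If $v$ is piecewise continuous and $w=\mathcal F_k[v]$, then for all $i$ and $t$,*

$$w^i(t)=\int_{t_0}^t\rho_k^i(t,\tau)\,v(\tau)\,d\tau,\qquad \rho_k^i(t,\tau)=\mathfrak I_i(\tau)\exp\Big\{-k\int_\tau^t\mathfrak I_i(s)\,ds\Big\}. \tag{10}$$

**Proof**: Saving and loading only copy a value between $w$ and a slot, so $w^i$ is continuous. It starts at zero and satisfies $\dot w^i=\mathfrak I_i(-kw^i+v)$ away from the switching instants. Variation of constants gives (10). ∎

## III. STABILITY ANALYSIS

Let $H=\operatorname{diag}(P,\Gamma_1^{-1},\dots,\Gamma_M^{-1})$ and $\gamma_1=\sqrt{\lambda_{\max}(H)/\lambda_{\min}(H)}$.

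***Theorem 1***: *Under Assumptions 1 and 2, the closed loop (1), (2), (5)–(8) has the following properties for every switching signal as in Section II-A.*

*(a) Every solution exists on $[t_0,\infty)$ and satisfies $\|\xi(t)\|\le\gamma_1\|\xi(t_0)\|$. Hence $\xi=0$ is uniformly globally stable.*

*(b) Suppose that $T_f<\infty$ and that constants $\eta_i>0$ satisfy the gain condition*

$$k_{swi}\lambda_{\min}(\bar Q_i)\ge\eta_i,\qquad i\in\mathbf S. \tag{11}$$

*Then, for all $t\ge t_0+T_f$,*

$$\|\xi(t)\|\le\gamma_1\|\xi(t_0+T_f)\|\exp\{-\gamma_2(t-t_0-T_f)\}, \tag{12}$$

*where*

$$\gamma_2=\frac{\min\{\tfrac12\lambda_{\min}(Q_m),\eta_1,\dots,\eta_M\}}{\lambda_{\max}(H)}>0.$$

*(c) Assumption 3 implies (11) with $\eta_i=k_{swi}\,\mu_i\exp\{-k_sT_i\}$. So under Assumption 3, (12) holds for any positive gains, with $\gamma_1,\gamma_2$ independent of the initial conditions. This is uniform global exponential stability in the delayed sense.*

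**Proof**: Consider a solution on its maximal interval of existence. Whenever $\sigma=i$, equation (3) gives

$$u_e-B_i^+(\dot e-A_me)=Z\phi_i.$$

Integrate this against $\rho^i_{k_f}(t,\cdot)$, which vanishes whenever $\sigma\neq i$. By (10) and (7),

$$y^i(t)=Z_f^i(t)\phi_i. \tag{13}$$

In particular, $y^\sigma=Z_f\phi_i$ whenever $\sigma=i$. Applying (10) to the second layer therefore gives

$$Q^i(t)=\int_{t_0}^t\rho^i_{k_s}(t,\tau)\,Z_f^TZ_f\,d\tau\ge0,\qquad G^i(t)=Q^i(t)\phi_i. \tag{14}$$

These relations hold at every time, including the recording time. Hence (8) becomes

$$\dot{\tilde\phi}_i=-\Gamma_i\big(\mathfrak I_iZ^TB_i^TPe+R_i\tilde\phi_i\big), \tag{15}$$

where

$$R_i=k_{li}(Z_f^i)^TZ_f^i+k_{lli}Q^i+s_ik_{swi}\bar Q_i\ \ge\ s_ik_{swi}\bar Q_i\ \ge\ 0. \tag{16}$$

The function $V=\frac12\xi^TH\xi$ is continuous in time, because $\xi$ is never reset. In its derivative, the cross term $e^TPB_\sigma Z\tilde\phi_\sigma$ from (3) cancels the one from (15). Thus, except at isolated instants,

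$$\dot V=-\tfrac12e^TQ_me-\sum_{i=1}^M\tilde\phi_i^TR_i\tilde\phi_i. \tag{17}$$

(a) By (16) and (17), $V$ is nonincreasing, which gives the stated bound. Since $x_m$ is bounded, so are $x$, $u_e$ and $\dot e$. By (10), applied to each layer in turn, all filter states and slots are bounded on bounded intervals. Between the isolated discontinuities of $\sigma$, $r$ and the $s_i$, the closed-loop vector field is polynomial in the state. The solution therefore extends to $[t_0,\infty)$.

(b) For $t\ge t_0+T_f$, (11) and (16) give $R_i\ge\eta_iI_{mn}$ for every $i$. Then (17) yields

$$\dot V\le-\gamma_2\lambda_{\max}(H)\|\xi\|^2\le-2\gamma_2V.$$

So $V(t)\exp\{2\gamma_2t\}$ is nonincreasing on this interval, and taking square roots gives (12).

(c) For $t_0\le\tau\le t_0+T_i$, the weight in (10) satisfies $\rho^i_{k_s}(t_0+T_i,\tau)\ge\mathfrak I_i(\tau)\exp\{-k_sT_i\}$. By (14) and (9),

$$\bar Q_i\ge\mu_i\exp\{-k_sT_i\}I_{mn}.\qquad ∎$$

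***Remark 2***: The exponential part of [11, Theorem 1] assumes (11) together with "Assumption 1". The proof there shows that the excitation hypothesis, Assumption 3, is meant. Part (b) covers both readings. The lower bound on $\bar Q_i$ in part (c) is the one in [10, (28)]. It is needed only to replace the gain condition by IIE.

***Remark 3***: Inequality (16) discards every learning term except the recorded one, which is the same for active and inactive subsystems. No lower bound on the running $Q$ beyond $Q\ge0$ is needed, so [11, Lemma 2] drops out.

This step also repairs the rate. In [11, (37)], each inactive subsystem contributes a minimum that includes $\lambda_{\min}\big((Z_f^i)^TZ_f^i\big)$. Since $Z_f^i$ has size $m\times mn$, that eigenvalue is zero for $n\ge2$, and so is the rate $\alpha$ defined there.

## IV. ILLUSTRATIVE EXAMPLE

This example shows that the sign correction in Remark 1 is necessary. Take $n=m=M=1$, $A_1=A_m=-1$, $B_1=B_m=1$ and $r\equiv x_m\equiv1$. Let $P=26$, so that $Q_m=52$, and set all other gains to $1$. With a plus sign on the first term of (8), the error equations are

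$$\dot e=-e+(1+e)\tilde\phi_1,\qquad \dot{\tilde\phi}_1=26(1+e)e-R_1\tilde\phi_1.$$

Start from arbitrarily small $e(t_0),\tilde\phi_1(t_0)>0$, and suppose that $\|\xi\|\le1$ throughout. Then the solution is global, with $|Z_f|\le2$ and $0\le Q\le4$. Hence $0\le R_1\le12$ for any choice of $T_1$. While both errors are positive,

$$\dot e\ge-e+\tilde\phi_1\ge-e,\qquad \dot{\tilde\phi}_1\ge26e-12\tilde\phi_1\ge-12\tilde\phi_1,$$

so neither can reach zero. The positive quantity $W=13e+\tilde\phi_1$ then satisfies $\dot W\ge W$ and is unbounded, a contradiction. With the printed sign, the origin is therefore unstable. With the sign in (8), Theorem 1(a) gives $\|\xi(t)\|\le\sqrt{26}\,\|\xi(t_0)\|$ for the same data.
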